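# Differentially Private Contextual Pricing with Doubly Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

When valuations are noiseless linear functions of adversarial $d$-dimensional contexts, the optimal regret of dynamic pricing grows as $d\log\log T$ with the horizon $T$. We ask whether this rate survives differential privacy. The answer depends on whether the observer sees the price quoted to the protected buyer.

For $0<\epsilon\le1$ we give a policy with expected regret $O(d\log\log T+d^4\log^2(2d)/\epsilon)$. The bound holds for noiseless valuations, and more generally for nonnegative shocks that are at most the base value and vanish with probability at least $1/2$. The policy is $\epsilon$-differentially private in two senses at once. It protects a buyer's context and valuation against all later prices, and it protects his valuation against all other buyers' prices. The leading term does not depend on $\epsilon$, and for large $T$ it is optimal even without privacy.

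In contrast, if the observer sees every price, any policy that protects valuations has worst-case regret $\Omega(d\log T/\epsilon)$ once $T\ge(4d/\epsilon)^3$. We make no claim about running time.

## 1 Introduction

A retailer who learns from her sales passes information from one buyer to the next. If a buyer declines an offer and prices then fall, later visitors can infer something about him. Tang, Ho and Liu (2020) proposed to control this leak with differential privacy. They gave a private policy with regret $\tilde O(\sqrt{dT}/\epsilon)$ for linear valuations with known log-concave shocks. The question behind their work is whether privacy must slow down the seller's learning.

This question is sharpest where learning is fastest. Suppose that the valuation of a buyer with context $x_t$ is $\langle x_t,\theta\rangle$ for an unknown $\theta$. A non-private seller can achieve regret $O(d\log\log T+d\log d)$ against adversarial contexts (Liu, Paes Leme and Schneider, 2021). She learns about $d\log T$ bits while losing only about $d\log\log T$ sales, so a single refusal must change her future prices drastically. This appears to be exactly what differential privacy forbids.

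Our main result is that the doubly logarithmic rate is nevertheless compatible with pure differential privacy, at an additive cost that does not depend on $T$. What matters is that the buyer's own quote stays between him and the seller. The table gives the minimax regret for noiseless valuations, with $d$ and $\epsilon\le 1$ fixed and $T$ sufficiently large.

| Protected data of buyer $t$ | Prices observed | Regret |
|---|---|---|
| none | any | $\Theta(d\log\log T)$, known |
| context and valuation | all prices after $p_t$ | $\Theta(d\log\log T)$ |
| valuation | all prices except $p_t$ | $\Theta(d\log\log T)$ |
| valuation | all prices | $\Omega(d\log T/\epsilon)$ |

The second row is the privacy notion of Shariff and Sheffet (2018) and of Chen, Simchi-Levi and Wang (2022). The last row is that of Tang et al. The last two rows differ by one observed price, and their dependence on $T$ differs exponentially.

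The upper bound also tolerates preference shocks that have an atom at their lowest value (Assumption 1). It does not cover the continuous shocks of Tang et al.

Our policy experiments on a secret, very small fraction of buyers. Privacy then permits an almost noiseless message about an experiment, provided that the message is short. Three obstacles remain.

- *A context is too long to describe.* We use a cap covering of the current knowledge set to reduce all contexts to a few canonical questions.
- *Early mistakes are too likely.* Each scale of accuracy therefore learns from scratch. It uses the previous scale only to avoid underpricing.
- *The time of an update reveals who arrived.* We randomize updates so that one triggered by a given buyer could have been triggered by many of his predecessors.

## 2 Related Work

**Dynamic Pricing.** Kleinberg and Leighton (2003) proved that $\Theta(\log\log T)$ is the optimal regret for identical buyers. The contextual version was developed by Cohen, Lobel and Paes Leme (2016), Lobel, Paes Leme and Vladu (2018), Paes Leme and Schneider (2018), and Liu et al. (2021). From the last paper we take the idea of pricing at a small volume quantile, at doubly exponential scales.

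Private pricing has been studied for generalized linear and nonparametric demand (Chen et al., 2022; Chen, Miao and Wang, 2021; Zhao, Jiang and Yu, 2024). The regret bounds there are polynomial in $T$. We know of no earlier private policy with $o(\log T)$ regret for the model studied here.

**Differentially Private Online Learning.** Joint privacy is due to Kearns et al. (2014). Shariff and Sheffet (2018) adapted it to contextual bandits. They also proved an $\Omega(k\log T/\epsilon)$ lower bound for private $k$-armed bandits.

The closest work in spirit is the recent preprint *The Price of Joint Differential Privacy in Bandits* (arXiv:2612.44592). It studies the regret saved in multi-armed bandits when each person's own arm is hidden, and it uses hidden exploration to amplify privacy. We share this principle, which goes back to amplification by subsampling (Kasiviswanathan et al., 2011). Our contribution is to make it work with adversarial, private contexts and only $O(d)$ refused experiments per scale.

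Private mistake bounds are known for realizable online learning and prediction (Golowich and Livni, 2021; Asi et al., 2023; Kaplan et al., 2023; Lyu, 2025). A mistake bound cannot give our rate, because locating a threshold to accuracy $1/T$ already takes $\Omega(\log T)$ mistakes.

Our learners abstain in the manner of Li, Littman and Walsh (2008). Our privacy proof controls the law of the seller's state at one moment, as in pan-privacy (Dwork et al., 2010).

## 3 Preliminaries and Framework

**Notations.** Norms are Euclidean, and $\mathsf B(\theta,r)$ is a closed ball. For a convex body $K$, let $\mathrm{width}_K(x)=\max_K\langle x,\cdot\rangle-\min_K\langle x,\cdot\rangle$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $0<\epsilon\le1$ and the horizon $T\ge4$ is known.

### 3.1 Contextual dynamic pricing framework

In round $t$ the seller sees a context $x_t$ with $\|x_t\|\le1$ and posts a price $p_t\ge0$. She learns only whether $p_t\le v_t$, in which case she earns $p_t$. The valuation is
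$$v_t=u_t+z_t,\qquad u_t=\langle x_t,\theta\rangle,$$
where $\theta$ is unknown and $\|\theta\|\le1$. We call $u_t$ the *base value* and $z_t$ the *preference shock*. The context may depend on everything that happened before round $t$.

**Assumption 1.** Given the past and $x_t$, the shock is independent of the seller's coins in round $t$ and satisfies $0\le z_t\le u_t$ and $\Pr(z_t=0)\ge1/2$.

*Remark 1.* The case $z_t\equiv0$ is the standard noiseless model. Another example is a population in which half of the buyers would pay a private premium. The seller need not know the distribution of the shocks.

### 3.2 Objectives

**Differential privacy.** An *input* is a fixed sequence of pairs $(x_t,v_t)$. Privacy must hold for all inputs, whether or not they fit the model. We allow $v_t=\pm\infty$, which encodes a purchase decision that does not depend on the price.

Following Dwork et al. (2006), call two distributions *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$.

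**Definition 1.** Consider the following requirements, each imposed for every input and every $t$.

- **(P) Public-price privacy.** Changing $v_t$ leaves the law of $(p_1,\dots,p_T)$ $(\epsilon,\delta)$-close.
- **(J) Joint privacy of valuations.** Changing $v_t$ leaves the law of $(p_s)_{s\ne t}$ $(\epsilon,\delta)$-close.
- **(A) Anticipating privacy.** Changing $(x_t,v_t)$ leaves the law of $(p_s)_{s>t}$ $(\epsilon,\delta)$-close.

Unless stated otherwise, $\delta=0$.

**Seller's regret.** Under Assumption 1, a price above $u_t$ earns at most $2u_t\cdot\frac12$ in expectation. Hence $u_t$ is an optimal price, and
$$\mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\big(u_t-p_t\,\mathbb I(p_t\le v_t)\big).$$
Each term, called the *loss* of the round, is at most $1$.

## 4 Our Algorithm

We first review two tools.

**The exponential mechanism** (McSherry and Talwar, 2007). Suppose that each element of a finite set $\mathcal M$ has a score, and that adding one data point changes each score by at most $4$. Draw an element with probability proportional to $\exp(\epsilon_0\,\mathrm{score}/8)$. Adding a data point then changes each probability by a factor in $[e^{-\epsilon_0},e^{\epsilon_0}]$. For any $\Lambda>0$, the selected score exceeds the maximum minus $8\Lambda/\epsilon_0$, except with probability $|\mathcal M|e^{-\Lambda}$.

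**Cap coverings.** Fix a convex body $K$ and $\rho\in(0,1)$. For $x\ne0$ define the affine function
$$h_x(\vartheta)=\frac{\langle x,\vartheta\rangle-\min_K\langle x,\cdot\rangle}{\Delta_x},$$
where $\Delta_x>0$ is chosen so that the cap $K\cap\{h_x\le1\}$ has volume $\rho\,\mathrm{vol}K$. Let $\lambda=(d+1)^2$.

**Lemma 1.**

(a) For $s\ge1$, $\mathrm{vol}(K\cap\{h_x\le s\})\le s^d\rho\,\mathrm{vol}K$.

(b) $\Delta_x\ge\rho\,\mathrm{width}_K(x)/d$.

(c) Every set $X$ of nonzero vectors contains $M\le e/\rho$ vectors, with functions $h_1,\dots,h_M$, such that each $x\in X$ has a *class* $j\le M$ satisfying
$$h_x\le\lambda\max\{1,h_j\}\quad\text{and}\quad h_j\le\lambda\max\{1,h_x\}\qquad\text{on }K.\tag{1}$$

This is a form of the economic cap covering theorem (Ewald, Larman and Rogers, 1970; Bárány and Larman, 1988). Appendix A gives a short proof. The point is that a class takes about $\log(1/\rho)$ bits to name. For small $\rho$, this is also about what the seller learns when a buyer refuses a price at the $\rho$-quantile.

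### 4.1 Our private pricing algorithm

**Learners and levels.** Let
$$\rho_k=(2d)^{-20d\cdot2^k},\qquad w_k=\rho_k^{32},$$
and let $k^*$ be the least $k\ge0$ with $w_k\le1/T$. Then $k^*\le\log_2\log_2T$.

The policy runs a list of *learners*, ordered by level. Level $0$ has one *base learner*. Each level $1,\dots,k^*$ has 21 *cap learners*. Learner $c$ has parameters $Q_c$, $\gamma_c$ and $\epsilon_c$, given below.

A learner releases a list of messages, for the seller's internal use. The list determines a sequence of convex bodies, starting with $\mathsf B(0,2)$. It also determines whether the learner has *retired*, which happens at the $Q_c$-th message at the latest.

A learner of level $k$ *knows* $x$ if one of its bodies so far has width at most $w_k$ along $x$. Its *estimate* is the minimum of $\langle x,\cdot\rangle$ over the earliest such body. A retired learner also knows all remaining contexts, with estimate $0$. Consequently:

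> (∗) Once a learner knows $x$, further messages change neither this fact nor its estimate for $x$.

**Stages.** At the start (round $0$) and after each of its messages, a learner that has not retired opens a *stage* and tosses a fair coin. On heads the stage closes at once, with no members. On tails it collects buyers as *members* until one of them closes it. When a stage closes, the learner releases one message, drawn from a distribution that depends on the *reports* filed for the members.

> **Algorithm 1: Private Pricing with Hidden Probes**
>
> Every learner opens its first stage. For $t=1,\dots,T$:
>
> 1. Find the first learner $c$ that does not know $x_t$, and let $k$ be its level. If there is none, let $k=k^*+1$.
> 2. If $k\ge1$, let the *hint* $\underline p$ be the larger of $0$ and the median estimate of level $k-1$ for $x_t$.
> 3. If $k=k^*+1$, post $\underline p$ and end the round.
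> 4. Otherwise the buyer joins the open stage of $c$. Post a price and file a report by the rule of $c$.
> 5. With probability $\gamma_c$, independently of everything else, the buyer closes the stage.

**The cap learner.** At level $k\ge1$, write $\rho=\rho_k$ and set
$$Q_c=\rho^{-3},\quad \gamma_c=\epsilon\rho^{12},\quad \epsilon_c=\epsilon\rho,\quad \phi=\rho^9,\quad J=\rho^{-1/2},\quad r=\rho^{34}.$$
For its current body $K$, the learner fixes classes by applying Lemma 1(c) to $X=\{x:\|x\|\le1,\ \mathrm{width}_K(x)>w_k\}$. The classes depend only on $K$. Initially the learner *trusts* its hints.

With probability $1-\gamma_c$, a member is offered $\underline p$ and no report is filed. Otherwise he is *probed*. Let $x$ be his context, let $j$ be its class, and put
$$q=\min_K\langle x,\cdot\rangle+2\lambda\Delta_x .$$
The price is $\max\{q,\underline p\}$ if the learner trusts its hints, and $\max\{q,0\}$ otherwise. The report is:

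- $(j,+)$ if he buys;
- $\bot$ if he refuses, the learner trusts its hints, and $q<\underline p$;
- $(j,-)$ for any other refusal.

Fix an order on reports in which all $(j,-)$ come first, then $\bot$, then all $(j,+)$. With probability $1-\phi$, the message of a stage is its first report in this order, or $\emptyset$ if there is no report. With probability $\phi$ it is a *decoy*, drawn uniformly from the $2M+2$ possible messages.

Messages are grouped into *epochs*. An epoch ends in one of three ways.

- On a message $(j,-)$, replace $K$ by $K\cap\{h_j\le3\lambda^2\}$.
- On the $J$-th message $(j,+)$ of the epoch with the same $j$, replace $K$ by $K\cap\{h_j\ge1\}$.
- On a message $\bot$, stop trusting hints permanently.

The learner retires early if $\mathrm{vol}K<\mathrm{vol}\,\mathsf B(0,r)$.

**The base learner.** Cap coverings lose a factor $d^{O(d)}$, so coarse scales need a different method. For a sufficiently large absolute constant $C_0$, set
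$$\epsilon_0=\frac{\epsilon}{200},\quad \Lambda=\Big\lceil C_0\Big(d\ln (2d)+\ln\frac1{w_0}\Big)\Big\rceil,\quad Q_0=d\Lambda,\quad n_0=\Big\lceil\frac{2^{15}d\Lambda}{\epsilon_0}\Big\rceil,\quad\gamma_0=\frac1{n_0}.$$
Let $\eta=2^{-14}/d$ and $b=1/(8\sqrt d)$. Let $\mathcal N$ and $\mathcal G$ be $\eta$-nets of the unit ball and the unit sphere, each of size at most $(3/\eta)^d$.

The current body is an ellipsoid $\{\mu+A\xi:\|\xi\|\le1\}$. For a member with context $x$, let $a=A^\top x/\|A^\top x\|$ and draw $\tau$ uniformly from $[-1,1]$. Post $\max\{0,\langle x,\mu\rangle+\tau\|A^\top x\|\}$. The report consists of $a$, $\tau$ and the response.

A point $\xi$ *predicts a sale* if $\tau\le\langle a,\xi\rangle$, and a refusal otherwise. Let $L(\xi)$ be the number of sales in the stage that $\xi$ mispredicts, plus three times the number of refusals that it mispredicts. For a stage with $n$ reports and $(g,\xi)\in\mathcal G\times\mathcal N$, put
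$$\mathrm{score}(g,\xi)=\min\{L(\xi'):\xi'\in\mathcal N,\ |\langle g,\xi'-\xi\rangle|>b\}-L(\xi)-8\eta n .$$
The minimum is over a nonempty set because $b+\eta<1$. Put $\mathrm{score}(\emptyset)=12\Lambda/\epsilon_0$.

The message is drawn by the exponential mechanism. The message $\emptyset$ changes nothing. On $(g,\xi)$, the new ellipsoid, in the coordinates of the old one, is
$$\big\{\zeta:\ 16\langle g,\zeta-\xi\rangle^2+(1-1/d)\,\|\zeta-\langle g,\zeta\rangle g\|^2\le1\big\}.\tag{2}$$
It contains every $\zeta$ in the unit ball with $|\langle g,\zeta-\xi\rangle|\le2b$. Its volume is at most $\sqrt e/4<1/2$ times that of the unit ball.

## 5 Analysis of Privacy and Regret

This section proves our main result.

**Theorem 1.** *Algorithm 1 satisfies both (J) and (A) with parameters $(\epsilon,0)$. Under Assumption 1, even for adaptively chosen contexts,*
$$\mathsf{Regret}(T)=O\Big(d\log\log T+\frac{d^4\log^2(2d)}{\epsilon}\Big).$$

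### 5.1 Privacy guarantee

The parameters have the following properties. The $\epsilon_c$ are nonincreasing along the list, and
$$\sum_c\epsilon_c\le\frac{\epsilon}{150},\qquad Q_c\gamma_c\le\epsilon_c,\qquad 1-\gamma_c\ge e^{-\epsilon_c}.$$

Let $\omega_s$ be a uniform *price coin* for round $s$. It determines $\tau$ or the decision to probe, whichever is needed. For a learner with a given message list, let $\pi(m\mid\mathcal R)$ be the probability of the message $m$ given the multiset $\mathcal R$ of reports.

**Lemma 2.** *Fix a learner $c$, its message list, $\mathcal R$ and $m$. Add one member with any admissible context, valuation and hint, and average over his price coin. This changes $\pi(m\mid\mathcal R)$ by a factor in $[e^{-\epsilon_c},e^{\epsilon_c}]$.*

*Proof.* For the base learner, one report changes each score by at most $3+8\eta\le4$. For a cap learner, the member files a report with probability $\gamma_c$, and $\pi(m\mid\mathcal R)\ge\phi/(2M+2)\ge\rho^{11}$. The factor therefore lies between $1-\gamma_c$ and $1+\gamma_c\rho^{-11}=1+\epsilon_c$. ∎

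**Theorem 2 (Privacy guarantee).** *Algorithm 1 satisfies (J) and (A).*

*Proof.* A *history* $H$ lists the messages of every learner, each stamped with the round of its release. Given the contexts, $H$ determines each buyer's stage and hint, and whether he closes his stage. The price $p_s$ is a function of $x_s$, $\omega_s$ and the message lists before round $s$, without their stamps.

Given the price coins, a feasible history has probability
$$2^{-o(H)}\prod_{\text{closing members }s}\gamma_{c(s)}\prod_{\text{other members }s}(1-\gamma_{c(s)})\prod_{\text{closed stages}}\pi(\text{message}\mid\text{reports}).\tag{3}$$
Here $c(s)$ is the learner that buyer $s$ joins, and $o(H)$ is the number of stages opened. This number does not depend on the stamps. Each buyer belongs to at most one stage, so averaging over his price coin affects at most one factor.

*Requirement (J).* Fix all price coins except $\omega_t$, and average over $\omega_t$. Changing $v_t$ affects only the message factor of the stage of buyer $t$. By Lemma 2, it changes this factor by at most $e^{2\epsilon_0}\le e^\epsilon$. The history determines all prices other than $p_t$, so (J) follows.

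*Requirement (A).* Fix the price coins of the rounds after $t$. Let $P(H)$ be the average of (3) over $\omega_1,\dots,\omega_t$. Define $P^0$ in the same way for the input in which $x_t$ is replaced by $0$. Every learner knows the context $0$, so under $P^0$ buyer $t$ joins no stage.

The *view* of a history is obtained by erasing the stamps of the messages released up to round $t$. It determines all prices after $t$. Fix a view $Y$. We compare $P(Y)$ with $P^0(Y)$ by splitting the histories with view $Y$ into two kinds.

*Histories with no release in round $t$.* These are feasible for one input exactly when they are feasible for the other, and they account for all of $P^0(Y)$. The only difference is at most one extra member who does not close his stage. Their total $P$-probability therefore lies between $e^{-2\epsilon_0}P^0(Y)$ and $e^{\epsilon_0}P^0(Y)$.

*Histories in which buyer $t$ closes a stage of learner $c$.* Let $H$ be such a history. Suppose that the stage was opened in round $s_0$ and that its earlier members are $s_1<\dots<s_n$. For $0\le i\le n$, let $H^i$ be obtained by restamping all messages of round $t$ with $s_i$.

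We claim that $H^i$ is feasible under $P^0$. Apart from buyer $t$, only buyers strictly between $s_i$ and $t$ face different message lists, and only the list of $c$ differs. There are three cases.

- A buyer who joined a learner before $c$ is unaffected.
- A buyer who passed $c$ because it knew him is unaffected, by (∗).
- The buyers $s_{i+1},\dots,s_n$ now join $c$, a later learner, or no learner. No message is released in their rounds, so they close nothing.

If $i\ge1$, buyer $s_i$ now closes the stage. If $i=0$, the stage closes at once on heads. This proves the claim, and $H^i$ has view $Y$.

Now compare the two probabilities using (3). Removing buyer $t$ from his stage costs a factor of at most $e^{\epsilon_c}$. Each displaced buyer costs at most $e^{3\epsilon_c}$: one factor $e^{\epsilon_c}$ for leaving, one for joining a stage of a learner no earlier than $c$, and one for not closing it. If $i\ge1$, the closing factor $\gamma_c$ passes from $t$ to $s_i$. If $i=0$, it disappears.

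Let $W=\lceil1/\epsilon_c\rceil$. Whenever $n-i<W$, we obtain
$$P(H)\le e^4P^0(H^i)\ \ \text{if }i\ge1,\qquad P(H)\le e^4\gamma_cP^0(H^i)\ \ \text{if }i=0.$$

If $n\ge W$, average the first inequality over $i=n-W+1,\dots,n$. For fixed $c$, the map $(H,i)\mapsto H^i$ is injective on these pairs. Indeed, $s_i$ is the last round before $t$ in which $c$ releases in $H^i$, and all messages of that round came from round $t$. These histories thus have total probability at most $e^4P^0(Y)/W\le e^4\epsilon_cP^0(Y)$.

If $n<W$, use the second inequality. For fixed $c$, the history $H$ is determined by $H^0$ and the number of restamped messages, which is at most $Q_c$. These histories have total probability at most $e^4Q_c\gamma_cP^0(Y)\le e^4\epsilon_cP^0(Y)$.

Summing over $c$ gives
$$e^{-2\epsilon_0}P^0(Y)\le P(Y)\le\Big(e^{\epsilon_0}+2e^4\sum_c\epsilon_c\Big)P^0(Y)\le e^{111\sum_c\epsilon_c}P^0(Y).$$
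Two inputs that differ only in round $t$ have the same $P^0$. Their probabilities of $Y$ are therefore within a factor $e^{113\sum_c\epsilon_c}\le e^\epsilon$. ∎

### 5.2 Regret guarantee

Call a learner *sound* if it never retires and all of its bodies contain $\theta$. Call a level sound if a majority of its learners are. If level $k$ is sound, every hint computed from it lies in $[u_t-w_k,u_t]$.

The proof has four steps.

- **Step 1:** The base learner is sound with high probability and has few members.
- **Step 2:** Each further level is sound with high probability, even if its hints are wrong.
- **Step 3:** The members of a cap learner of level $k$ cost $O(d+\rho_k/\epsilon)$ in total.
- **Step 4:** We sum over the levels.

It is convenient to draw the coins of each stage in advance, on its own *tape*. Tapes are independent, and their unused parts are hidden from the adversary. Let $N_c$ be the total number of members of learner $c$. It is at most a sum of $Q_c$ geometric variables with parameter $\gamma_c$, so
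$$\mathbb EN_c\le(\mathbb EN_c^2)^{1/2}\le\sqrt2\,Q_c/\gamma_c.\tag{4}$$

**Step 1.**

**Lemma 3.** *Under Assumption 1, the base learner is sound with probability at least $1-w_0^2$. Its expected number of members is $O(d^2\Lambda^2/\epsilon)$.*

The second claim is (4). The first is proved in Appendix B.

**Step 2.**

**Lemma 4.** *Under Assumption 1, each level $k\ge1$ is sound with probability at least $1-w_k^2$.*

*Proof.* Fix a learner of this level and drop the index $c$. Let $\ell=\log_2(1/\rho)$, so that $\ell\ge40d$. Consider three bad events.

1. One of its $Q$ tapes calls for a decoy. This has probability at most $Q\phi=\rho^6$.

2. In an epoch that starts with $\theta\in K$, some class $j$ has $h_j(\theta)<2$, yet the first $J$ probes of class $j$ all end in sales. By (1), each such probe has $h_x(\theta)<2\lambda$, which means $u_t<q$. It is therefore refused whenever $z_t=0$. This event has probability at most $Q(e/\rho)2^{-J}$.

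3. Fewer than $Q/8$ of its tapes show tails together with a probe no later than the closing member. Each tape does so with probability at least $1/4$, because probing and closing are equally likely. By a Chernoff bound, this event has probability at most $e^{-Q/32}$.

Suppose that none of these occurs. We show by induction that $\mathsf B(\theta,r)\subseteq K$ throughout. By Lemma 1(b), $|h_j-h_j(\theta)|\le rd/(\rho w_k)\le1$ on this ball.

A message $(j,-)$ comes from a buyer with $u_t\le v_t<q$. Hence $h_x(\theta)<2\lambda$, and (1) gives $h_j(\theta)<2\lambda^2$. The cut keeps the ball.

An epoch that ends with the $J$-th message $(j,+)$ contains no refused probe, because refusals take priority in the order. It contains at least $J$ probes of class $j$. Since event 2 does not occur, $h_j(\theta)\ge2$, and this cut also keeps the ball.

It remains to exclude retirement after $Q$ messages. Since $(3\lambda^2)^d\le(2d)^{6d}\le\rho^{-1/2}$, Lemma 1(a) shows that
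$$\text{a message }(j,-)\text{ multiplies }\mathrm{vol}K\text{ by at most }\sqrt\rho.\tag{5}$$
The other kind of cut multiplies it by $1-\rho$. Hence there are at most $d\ln(2/r)/\rho\le24d\ell/\rho$ cuts. There is at most one message $\bot$, so there are at most $\ell^2/\rho$ epochs. Each contains at most $3J/\rho$ messages other than $\emptyset$.

The total number of such messages is at most $3\ell^2\sqrt\rho\,Q<Q/8$. If the learner closed $Q$ stages, there would be at least $Q/8$ of them, since events 1 and 3 do not occur. So the learner is sound.

Event 1 is independent across the 21 learners. The level is unsound only if event 1 occurs for at least 11 of them, or if event 2 or 3 occurs for one of them. As $\rho\le2^{-40}$, this has probability at most
$$2^{21}\rho^{66}+21\big(e\rho^{-4}2^{-J}+e^{-Q/32}\big)\le\rho^{64}=w_k^2.\qquad∎$$

**Step 3.**

**Lemma 5.** *Under Assumption 1, the expected total loss on the members of a cap learner of level $k$ is $O(d+\rho_k/\epsilon)$.*

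*Proof.* Let $F$ be the event that level $k-1$ is unsound. We have $w_{k-1}=\rho^{16}$ and $\Pr(F)\le\rho^{32}$. The loss on a member is at most
$$w_{k-1}+\mathbb I(F)+\mathbb I(\text{probed while hints are not trusted})+\mathbb I(\text{probed and refuses}).$$

By (4) and the Cauchy–Schwarz inequality, the first two terms contribute at most $2\sqrt2\,\rho^{16}Q/\gamma\le3\rho/\epsilon$.

For the third term, let $G$ be the event that the learner ever stops trusting its hints. A hint from a sound level is never refused, so $G$ requires $F$ or a decoy. Thus $\Pr(G)\le2\rho^6$. Each member is probed by a fresh coin, so this term contributes at most
$$\gamma\,\mathbb E[N\,\mathbb I(G)]\le\sqrt2\,Q\sqrt{2\rho^6}=2.$$

For the last term, first count the stages that contain a refused probe. Such a stage is never closed, or ends in a decoy, or ends in a genuine $\bot$, or ends in some $(j,-)$. The first and third cases occur at most once each. The second occurs at most $Q\phi\le1$ times in expectation. By (5) and the retirement rule, the fourth occurs at most
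$$1+\frac{2d\ln(2/r)}{\ln(1/\rho)}\le70d$$
times on every run.

After the first refused probe of a stage, the stage gains at most $1/\gamma$ further members in expectation, and hence at most one further probe in expectation. The expected number of refused probes is therefore at most $2(70d+3)$. ∎

**Step 4.**

**Theorem 3 (Regret guarantee).** *Under Assumption 1, Algorithm 1 has regret $O(d\log\log T+d^4\log^2(2d)/\epsilon)$.*

*Proof.* Since $\Lambda=O(d\log(2d))$, the members of the base learner cost $O(d^4\log^2(2d)/\epsilon)$ by Lemma 3. By Lemma 5, the $21k^*$ cap learners cost $O(dk^*+\sum_k\rho_k/\epsilon)=O(d\log\log T+1/\epsilon)$. Every other buyer is offered the hint of level $k^*$. Together these buyers cost at most $T(w_{k^*}+w_{k^*}^2)\le2$. ∎

Theorems 2 and 3 prove Theorem 1.

## 6 Lower Bounds

We now show that the rate is lost when the buyer's own price is observed.

**Theorem 4.** *Let $T\ge(4d/\epsilon)^3$ and $\delta\le T^{-2}$. Every policy that satisfies (P) with parameters $(\epsilon,\delta)$ has*
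$$\mathsf{Regret}(T)\ge\frac{d\ln T}{64\,\epsilon}$$
*on some noiseless instance whose contexts are fixed in advance.*

*Proof.* Let $n=\lfloor T/d\rfloor$ and $\kappa=1/(2\sqrt d)$. For $d\ge2$, use $d-1$ consecutive segments of $n$ rounds, with context $(e_i+e_d)/\sqrt2$ in segment $i$. The remaining contexts are $0$. Take $\theta_d=1/\sqrt2$, and draw the other coordinates independently and uniformly from $[0,\sqrt2\kappa]$. Then $\|\theta\|\le1$, and the base values of the segments are independent and uniform on $[\frac12,\frac12+\kappa]$. For $d=1$, use one segment with context $1$ and $\theta$ uniform on this interval.

All losses are nonnegative, so we may treat each segment separately. Fix the values of the other segments, and let $u$ be the value of this one. Put $m=\lfloor\ln T/(4\epsilon)\rfloor$. The assumption on $T$ gives $1\le m\le n/4$.

Let $E_u$ be the event that more than half of the segment's prices lie in $[u-2m/n,u]$. If the segment's loss is below $m/2$, there are fewer than $m$ refusals and fewer than $n/4$ prices below this interval. In that case $E_u$ holds.

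Let $P_s$ be the law of the segment's prices when its first $s$ buyers have valuation $u$ and the rest have valuation $1$. Let $\sigma_i$ be the $i$-th round of the segment whose price exceeds $u$, with $\sigma_0=0$ and $\sigma_i=\infty$ if there is no such round. Let $\alpha_i$ be the probability of $E_u$ when valuations equal $u$ through round $\sigma_i$ and equal $1$ afterwards. Then $\alpha_0=P_0(E_u)$, and for $i\ge1$,
$$\alpha_i=\sum_{s=1}^nP_s(E_u,\sigma_i=s)+P_n(E_u,\sigma_i=\infty).$$
Buyers strictly between $\sigma_{i-1}$ and $\sigma_i$ buy under either valuation. Hence
$$\alpha_{i-1}=\sum_{s=1}^nP_{s-1}(E_u,\sigma_i=s)+P_n(E_u,\sigma_i=\infty).$$
These events depend only on the prices, so (P) gives $\alpha_i\le e^\epsilon\alpha_{i-1}+n\delta$. It follows that
$$P_n(\text{loss}<m/2)\le P_n(E_u,\sigma_m=\infty)\le\alpha_m\le e^{\epsilon m}\big(P_0(E_u)+mn\delta\big).$$

The law $P_0$ does not depend on $u$. On $E_u$, the value $u$ lies in an interval of length $2m/n$ that starts at the median price. Averaging over $u$ and using $n\ge T/(2d)$, we get
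$$\Pr(\text{loss}<m/2)\le T^{1/4}\Big(\frac{2m}{n\kappa}+\frac mT\Big)\le\frac{9d^{3/2}\ln T}{4\epsilon\,T^{3/4}}\le\frac{9\ln T}{32\,T^{1/4}}<\frac12 .$$
Each segment therefore has expected loss at least $m/4\ge\ln T/(32\epsilon)$. There are at least $d/2$ segments. ∎

For completeness, we check by standard arguments that Theorem 1 is tight in $T$ and $\epsilon$.

**Proposition 5.** *On noiseless instances, every policy has worst-case regret $\Omega(d\log\log T)$ once $T$ is large enough in terms of $d$. Every policy that satisfies (J) or (A) has worst-case regret $\Omega(1/\epsilon)$ if $T\ge1/\epsilon$.*

*Proof.* Kleinberg and Leighton (2003) show that every randomized policy has expected regret $\Omega(\log\log n)$ against $n$ identical buyers whose value is uniform on $[0,1]$. Use the segments above, with $\kappa$ rounded down to a power $2^{-j}$. A policy with expected loss $R$ on one segment gives a policy for their problem with regret at most $j+2R$: bisect for $j$ rounds, then translate its prices to the interval found. Hence $R\ge\Omega(\log\log n)-O(\log(2d))$. Summing over the segments proves the first claim.

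For the second, let all buyers have context $e_1$ and the same value, either $1/2$ or $1$. For $t\le1/\epsilon$, changing the earlier buyers one at a time shows that the two laws of $p_t$ are within a factor $e$. A price above $1/2$ loses $1/2$ in the first instance, and any other price loses at least $1/2$ in the second. The two expected losses in round $t$ thus sum to at least $1/(2e)$. ∎

In particular, for fixed $d$ and $T\ge1/\epsilon$, the minimax regret under (J) or (A) has order $\log\log T+1/\epsilon$.

## 7 Discussion: The Buyer's Own Price

The proofs explain the gap between the privacy notions. When prices are public, each refusal can change the likelihood of the price sequence by at most $e^\epsilon$. Learning $d\log T$ bits then takes about $d\log T/\epsilon$ refusals. When the quote is hidden, a buyer is protected by the small probability that he was probed at all. A refusal at accuracy $w$ can then convey $\Theta(\log(1/w))$ bits, as it does without privacy. The seller pays by waiting, which is cheap once her hints are accurate.

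This protection relies on the secrecy of the quote. A buyer who publishes his own price is not covered by Theorem 2.

For public prices, one can run the base learner alone with $w_0=1/T$. Lemma 2 holds for it with every price coin fixed, so the proof of (J) also gives (P). The proof of Lemma 3 applies to this value of $w_0$ and gives regret $O(d^2(d\log(2d)+\log T)^2/\epsilon)$ under Assumption 1. For fixed $d$ and large $T$, the rate under (P) thus lies between $\log T/\epsilon$ and $\log^2T/\epsilon$. We do not close this gap.

## 8 Conclusion and Future Work

For noiseless linear valuations, and for the shocks of Assumption 1, pure differential privacy adds only a horizon-independent term to the optimal $d\log\log T$ regret, provided that the observer does not see the protected buyer's quote. If the observer sees it, the regret is exponentially larger as a function of $T$.

Our constants are very large, and the policy uses exponentially large nets. An efficient policy, and the right dependence on $d$ in the additive term, remain open. We also do not know whether the same rate is possible when contexts must be protected against earlier and later prices together.

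## A Properties of Caps

*Proof of Lemma 1.* Write $C_x=K\cap\{h_x\le1\}$, and choose $o_x\in K$ with $h_x(o_x)=0$.

(a) The contraction $\vartheta\mapsto o_x+(\vartheta-o_x)/s$ maps $K\cap\{h_x\le s\}$ into $C_x$.

(b) By scaling, assume $\|x\|=1$. Let $V$ be the largest $(d-1)$-dimensional volume of a section of $K$ orthogonal to $x$. The cones from this section to the two extreme points of $K$ along $x$ give $\mathrm{vol}K\ge V\,\mathrm{width}_K(x)/d$. Also $\rho\,\mathrm{vol}K=\mathrm{vol}\,C_x\le V\Delta_x$.

(c) Let $\mu_x$ be the centroid of $C_x$, and define the *core*
$$C_x^\circ=\tfrac1{d+1}\mu_x+\tfrac d{d+1}C_x\subseteq C_x .$$
Its volume is at least $(\rho/e)\,\mathrm{vol}K$. Choose a maximal family in $X$ whose cores are pairwise disjoint. It has at most $e/\rho$ members, and the core of every $x\in X$ meets the core of one of them. By symmetry, it suffices to show that $h_{x'}\le\lambda\max\{1,h_x\}$ on $K$ whenever some point $y$ lies in $C_x^\circ\cap C_{x'}^\circ$.

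The Minkowski–Radon inequality states that a convex body $C$ with centroid $\mu$ contains $\mu-(C-\mu)/d$. Since $h_{x'}$ is affine and nonnegative on $C_x$, it follows that $h_{x'}\le(d+1)h_{x'}(\mu_x)$ on $C_x$. The definition of the core gives $h_{x'}(\mu_x)\le(d+1)h_{x'}(y)\le d+1$. Thus $h_{x'}\le\lambda$ on $C_x$.

Finally, suppose that $\vartheta\in K$ and $h_x(\vartheta)=s>1$. Then $o_x+(\vartheta-o_x)/s\in C_x$. Since $h_{x'}(o_x)\ge0$, we get $h_{x'}(\vartheta)/s\le\lambda$. ∎

## B The Base Learner

*Proof of Lemma 3.* Let $r_0=\eta w_0/2$. Consider a stage whose ellipsoid contains $\mathsf B(\theta,r_0)$, as the first one does. Write $\theta=\mu+A\xi^*$. Let $a_1,\dots,a_n$ be the unit vectors in the stage's reports, and put
$$D(\xi)=\sum_{i=1}^n|\langle a_i,\xi-\xi^*\rangle|.$$

*Concentration.* Fix $\xi\in\mathcal N$, and let $I$ be one member's contribution to $L(\xi)-L(\xi^*)$. Given the past and his context, $\xi$ and $\xi^*$ make different predictions with probability $|\langle a,\xi-\xi^*\rangle|/2$. If they agree, $I=0$.

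If only $\xi^*$ predicts a sale, the sale occurs and $I=1$. If only $\xi$ does, the price exceeds the base value. Then $I=3$ with probability at least $1/2$, and $I=-1$ otherwise. Both $e^{-1/2}$ and $(e^{-3/2}+e^{1/2})/2$ are at most $15/16$, and $e^{3/2}\le5$. Therefore, conditionally,
$$\mathbb Ee^{-I/2}\le e^{-|\langle a,\xi-\xi^*\rangle|/32},\qquad \mathbb Ee^{I/2}\le e^{2|\langle a,\xi-\xi^*\rangle|}.$$
Apply the maximal inequality for nonnegative supermartingales and a union bound. Except with probability $2|\mathcal N|e^{-\Lambda}$, throughout the stage and for all $\xi\in\mathcal N$,
$$D(\xi)/16-2\Lambda\le L(\xi)-L(\xi^*)\le4D(\xi)+2\Lambda.\tag{6}$$
Assume (6). Assume also the accuracy guarantee of the exponential mechanism, which fails with probability at most $(|\mathcal G||\mathcal N|+1)e^{-\Lambda}$.

*The update keeps the ball.* A selected pair $(g,\xi)$ has score above $12\Lambda/\epsilon_0-8\Lambda/\epsilon_0\ge4\Lambda$. Let $\mu+A\zeta\in\mathsf B(\theta,r_0)$, and let $\xi'\in\mathcal N$ be within $\eta$ of $\zeta$.

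Every member has $\|A^\top x\|>w_0/2$, so $|\langle a_i,\zeta-\xi^*\rangle|\le2r_0/w_0=\eta$. Hence $D(\xi')\le2\eta n$, and (6) gives $L(\xi')-L(\xi)-8\eta n\le4\Lambda$. So $\xi'$ does not take part in the minimum that defines the score, which means $|\langle g,\xi'-\xi\rangle|\le b$. Thus $|\langle g,\zeta-\xi\rangle|\le2b$, and $\zeta$ lies in the ellipsoid (2).

*A long stage produces an update.* Suppose that $n\ge n_0$. For $y$ uniform on $\{\pm d^{-1/2}\}^d$, Khintchine's inequality gives $\mathbb E|\langle a_i,y\rangle|\ge1/(2\sqrt d)$. Hence some signed sum $S=\sum_i\pm a_i$ has $\|S\|\ge n/(2\sqrt d)$.

Choose $g\in\mathcal G$ within $\eta$ of $S/\|S\|$, and $\xi\in\mathcal N$ within $\eta$ of $\xi^*$. Every $\xi'\in\mathcal N$ with $|\langle g,\xi'-\xi\rangle|>b$ satisfies
$$D(\xi')\ge|\langle S,\xi'-\xi^*\rangle|\ge\|S\|(b-3\eta)\ge\frac n{32d}.$$
Since $D(\xi)\le\eta n$, (6) yields
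$$\mathrm{score}(g,\xi)\ge\frac n{512d}-12\eta n-4\Lambda\ge\frac n{1024d}-4\Lambda\ge\frac{28\Lambda}{\epsilon_0}.$$
The message is therefore not $\emptyset$.

*Conclusion.* If the two assumptions hold in every stage, all ellipsoids contain $\mathsf B(\theta,r_0)$. Each update at least halves the volume, so there are at most $d\log_2(2/r_0)$ updates. For large $C_0$ this is less than $Q_0/12$.

Each tape prescribes at least $n_0$ members with probability $\frac12(1-1/n_0)^{n_0-1}\ge1/6$. Except with probability $e^{-Q_0/48}$, at least $Q_0/12$ of the $Q_0$ tapes do so. In that case the learner cannot close $Q_0$ stages, and it is sound. The total failure probability is at most
$$Q_0\big(2|\mathcal N|+|\mathcal G||\mathcal N|+1\big)e^{-\Lambda}+e^{-Q_0/48},$$
which is at most $w_0^2$ for a sufficiently large absolute constant $C_0$. ∎
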